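# The Multiuser Diversity of Cell Breathing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how quickly the throughput of two cells coupled by cell breathing approaches its many-user limit. The users have independent, identical, positively correlated ON/OFF Markov channels with fixed, nondegenerate statistics, observed only through ARQ feedback. Let $n$ be the size of the smaller of the near and far user groups. The least possible throughput loss is $\Theta(\psi^n)$, while the best predetermined breathing pattern loses $\Theta(\phi^n)$. Here $\phi$ and $\psi$ are explicit rational functions of the transition probabilities, with $\phi^2<\psi<\phi$. A policy keeping one score per group attains the optimal order, and a policy that does not know the channel statistics attains the optimal exponent. When the groups have equal size, the greedy policy loses $\phi^{n+o(n)}$, as does every policy that ranks user pairs by a fixed index whose slopes lie between two positive constants. In the exponent, these policies gain nothing from their freedom to choose the breathing pattern.

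# 1 Introduction

A base station that learns its channels through ARQ feedback benefits from having many users, because a user who fails can be left alone until the channel has recovered. For a single cell with identical, positively correlated ON/OFF channels, this is well understood. The greedy policy keeps a user after an ACK and moves on in round-robin order after a NACK [2], and it is optimal [3]. Its throughput saturates as the number of users grows. Zhao, Krishnamachari and Liu [2] found the limit and showed that, with $n$ users, the loss relative to it is $O(\lambda^n)$, where $\lambda$ is the channel correlation. Li and Neely [4] obtained the same rate in their study of capacity regions.

Murugesan and Schniter [1] considered two adjacent cells under *cell breathing*: when one cell serves a near user, the other must serve a far user. They showed that greedy selection within each group is optimal when the near/far pattern is predetermined or is dictated by one cell. For the case in which the cells choose the pattern together, they proposed ranking near-far pairs by an index in the manner of Whittle [5], and argued that this ranking resembles the greedy one. The index approach was studied further, numerically, in [6]. We know of no result on the optimal throughput in this case.

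Under a predetermined pattern, a cell can draw freely on only one of its groups at a time. Without cell breathing it could draw on both. This suggests the following question: *How much of the multiuser diversity of the second group can two cooperating cells recover, and how should they breathe in order to recover it?*

We measure diversity by the rate at which the loss decays. Let each cell have $N$ near and $F$ far users, and let $n=\min(N,F)$. For fixed transition probabilities $0<r<p<1$ and $n\to\infty$, we prove the following, with $\phi$ and $\psi$ given in (2).

| System or policy | Loss | Reference |
|---|---|---|
| Isolated cells, optimal policy | $\Theta(\phi^{N+F})$ | Corollary 6 |
| Cell breathing, optimal policy | $\Theta(\psi^{n})$ | Propositions 7 and 9 |
| Counter policy, statistics unknown | $\psi^{n+o(n)}$ | Proposition 10 |
| Best predetermined pattern | $\Theta(\phi^{n})$ | Proposition 5 |
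| Greedy or regular pair index, $N=F$ | $\phi^{n+o(n)}$ | Proposition 13 |

Since $\phi^2<\psi<\phi$, cooperation multiplies the effective size of a group by the factor $\log\psi/\log\phi$, which lies strictly between 1 and 2. For $p=0.6$ and $r=0.1$ we have $\phi=3/7$ and $\psi=97/385$, and the factor is about $1.63$. The single-cell case replaces the bound $O(\lambda^n)$ of [2, 4] by the exact order $\Theta(\phi^n)$, where $\phi<\lambda$.

The constant $\psi$ has a simple meaning. The cells can exchange roles at no cost only when both have just failed. A run of successes in one cell can therefore hold the other in a single group until that group is exhausted. We show that this event alone determines the optimal order of the loss. The greedy policy falls short because it looks only at the next user of each group. It nearly preserves the order in which past transmissions were interleaved, and random fluctuations can deform that order until the groups are served in long separate blocks.

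Our infinite-user reference model is the fictitious system of [4]. The exponentially weighted scores of Section 5.2 are in the spirit of the exponential rule [7], and the counter of Section 5.3 resembles that of deficit round robin [8].

Section 2 sets up the problem, and Section 3 develops the tools for computing the loss. Section 4 treats predetermined patterns, Section 5 the unconstrained problem, and Section 6 the greedy and index policies.

# 2 Problem Setup

## 2.1 Channel Model

We use the model of [1]. Each of two cells has a group of $N$ near users and a group of $F$ far users. The channels are independent, stationary two-state Markov chains. A channel is ON with probability $p$ if it was ON in the previous slot, and with probability $r$ otherwise. Throughout, $0<r<p<1$. Put

$$\lambda=p-r,\qquad \omega=\frac{r}{1-\lambda},\qquad \kappa=p-\omega=(1-\omega)\lambda,\qquad \nu=\frac{\omega}{1-\kappa}.$$

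A user last observed in state $y\in\{0,1\}$, $a$ slots ago, has *age* $a$. Its *belief*, the conditional probability of being ON, is

$$\omega+(y-\omega)\lambda^a\in[r,p].\tag{1}$$

A user never served has age $\infty$ and belief $\omega$.

## 2.2 Scheduling Problem

In each slot the base stations choose one of two *directions*. Direction A activates the near group of cell 1 and the far group of cell 2. Direction B activates the other two groups. Thus each direction contains a group of size $n=\min(N,F)$.

Each cell serves one user of its active group. It receives an ACK and a unit reward if the channel is ON, and a NACK otherwise. All feedback is shared. Policies may use the entire history and may be randomized. Where convenient we condition on the policy's own randomness.

## 2.3 Formal Problem Definition

*Loss $\Delta$:* This is $2\nu$ minus the long-run expected sum throughput. If the long-run limit does not exist, our bounds hold for both the upper and the lower limit.

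*Epoch:* A *double NACK* is a slot in which both cells receive a NACK. Time is divided into epochs, each ending at the next double NACK.

*Patient policy:* Each group has a *head*, which is the user served when that group is active. The head is kept after an ACK. After a NACK, the least recently served user of the group becomes the head. The direction changes only between epochs.

*Rates:* For $0<y<1$ define

$$G(y)=\frac{(1-\omega)\,y\,(1-\lambda y)}{1-py},\qquad \Psi(y)=\nu G(y)+(1-\nu)G(\kappa y),$$

and set

$$\phi=G(\lambda)=\frac{\kappa(1+\lambda)}{1+\kappa},\qquad \psi=\Psi(\lambda),\qquad z=1/\psi.\tag{2}$$

Positive constants $c,C$ depend only on $p,r$ unless stated otherwise, and may change from line to line. We assume throughout that $n$ is sufficiently large.

# 3 Structure of the Throughput Loss

## 3.1 The Loss as a Sum of Penalties

Suppose that a user is served in some slot and is next served $\rho$ slots later, where $\rho=\infty$ is allowed. Give this transmission the *penalty*

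$$\omega\lambda^{\rho}\ \text{ if it received a NACK},\qquad (1-\omega)(\lambda-\lambda^{\rho})\ \text{ if it received an ACK}.$$

Let $\ell_u\ge0$ be the sum of the two penalties of slot $u$.

**Lemma 1.** *Under any policy, $(1-\kappa)\Delta$ is the long-run average of $\mathrm E\,\ell_u$.*

*Proof.* Consider one cell, with feedback $Y_u\in\{0,1\}$ and return times $\rho_u$. By (1),

$$\sum_{u\le t}\mathrm E\,Y_u=\omega t+\sum_{u\le t}\mathrm E\big[(Y_u-\omega)\lambda^{\rho_u};\ u+\rho_u\le t\big].$$

Dropping the condition $u+\rho_u\le t$ affects at most $N+F$ terms on each sample path. Also, $(Y_u-\omega)\lambda^{\rho_u}$ equals $\kappa Y_u$ minus the penalty. Rearrange, divide by $t$, and add the two cells. □

## 3.2 The System with Infinitely Many Users

Let $\mathsf Q$ be the law under which the two cells' feedback sequences are independent Markov chains, with ACK probability $p$ after an ACK and $\omega$ after a NACK. Each chain has stationary ACK probability $\nu$ and second eigenvalue $\kappa$. Expectations without a subscript refer to the true law.

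Starting from a given history, number the subsequent slots $1,2,\dots$ and designate one cell. Let $T_j$ be the time of its $j$th NACK, with $T_0=0$. Let $\tau$ be the time of the first double NACK, and let $K$ be the number of NACKs in the designated cell up to time $\tau$. Thus $\tau=T_K$. Under either law,

$$\Pr(\tau>t)\le\big(1-(1-p)^2\big)^t.\tag{3}$$

**Lemma 2.** *For fixed $y\in(0,1)$, uniformly in $j\ge0$ and in the preceding feedback,*

$$\mathrm E_{\mathsf Q}[y^{T_j}]=\Theta(G(y)^j),\qquad \mathrm E_{\mathsf Q}[y^{T_j};T_j<\tau]=\Theta(\Psi(y)^j).$$

*The first expectation equals $G(y)^j$ if the preceding feedback of the designated cell was a NACK. Moreover,*

$$\phi^2<G(\lambda p)<\psi<\phi<\lambda.\tag{4}$$

*Proof.* The gaps between successive NACKs are i.i.d. copies of a variable $L$ with

$$\mathrm E\,y^L=(1-\omega)y+\frac{\omega(1-p)y^2}{1-py}=G(y).$$

The event $T_j<\tau$ says that the other cell has an ACK at each of $T_1,\dots,T_j$. Given an ACK at one of these times and a following gap $L$, it has an ACK at the next with probability $\nu+(1-\nu)\kappa^L$. So each gap after $T_1$ contributes a factor $G(y)$ to the first expectation and a factor $\Psi(y)$ to the second. The contribution of $T_1$ lies between positive constants.

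We have $p^L\le\nu+(1-\nu)\kappa^L<1$, and the first inequality is strict for $L\ge2$. Hence $G(\lambda p)<\psi<\phi$. Finally, $\phi^2\le G(\lambda^2)<G(\lambda p)$ by Jensen's inequality and $\lambda<p$, while $\phi=\mathrm E\lambda^L<\lambda$. □

## 3.3 Patient Policies

Under a patient policy, ACKs carry no penalty, and every newly served head has age at least $n$. By (1), given any history, the true probability of any string of $t$ further feedback pairs differs from its $\mathsf Q$-probability by a factor in

$$[\gamma^{-t},\gamma^{t}],\qquad \gamma=1+C\lambda^n.\tag{5}$$

Put $\mu=\sqrt{\lambda p}\in(\lambda,p)$ and $\theta=zG(\lambda p)$. By (4), $\theta<1$.

**Lemma 3.** *Under a patient policy, conditionally on any history:*

(a) *$\mathrm E[\lambda^{T_j}]\le C\phi^j$ and $\mathrm E[\lambda^{T_j};T_j<\tau]\le C\psi^j$ for $0\le j\le n$.*

(b) *$\mathrm E[(\lambda^\tau z^K)^{1/2}]\le C$.*

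(c) *At the start of an epoch, $\mathrm E[(\lambda\mu)^\tau z^K]\le\theta$.*

*Proof.* (a) Choose $M$ with $\lambda^M\le\psi$. The event $T_j>Mn$ contributes at most $\psi^n$. On its complement, use (5), the bound $\gamma^{Mn}\le2$, and Lemma 2.

(b) On $\{K=j+1\}$ we have $T_j<\tau$ and $\tau>j$. By (5) and the Cauchy–Schwarz inequality, the expectation is at most

$$\sum_{j\ge0}\Big(z^{j+1}\mathrm E_{\mathsf Q}[\lambda^{T_j};T_j<\tau]\Big)^{1/2}\Big(\mathrm E_{\mathsf Q}[\gamma^{2\tau};\tau>j]\Big)^{1/2}.$$

The first factor is bounded by Lemma 2. The second decays geometrically by (3), uniformly for large $n$.

(c) Under $\mathsf Q$, the sequence $(\lambda p)^{T_j}G(\lambda p)^{-j}$ is a nonnegative martingale with mean one, in the filtration generated by both cells up to $T_j$. Since $K\ge1$ is a stopping time,

$$\mathrm E_{\mathsf Q}[(\lambda p)^\tau z^K]=\mathrm E_{\mathsf Q}[\theta^K(\lambda p)^{T_K}G(\lambda p)^{-K}]\le\theta.$$

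For large $n$ we have $\gamma\mu\le p$, so (5) gives the claim. □

# 4 Optimal Loss with Constraints on the Breathing Pattern

We begin with a lower bound that applies to every policy. Fix a slot $s$. A *fault* occurs in slot $v>s$ if some cell does one of the following:

- it does not serve the user who sent it an ACK in slot $v-1$;
- it serves a user whose latest feedback is a NACK sent in slot $s$ or later.

Let $\sigma$ be the first slot with a fault. Given the history before $s$, we can also run the policy on feedback drawn from $\mathsf Q$, started as if after a double NACK.

**Lemma 4.** *If $\mathrm E_{\mathsf Q}[\lambda^{\sigma-s}]\ge b$ for every $s$ and every preceding history, then $\Delta\ge cb$.*

*Proof.* Consider a cell in a slot $t$ with $s\le t<\sigma$. If $t>s$ and its previous feedback was an ACK, its success probability is $p$. Otherwise it serves a user who has not been served in any of the slots $s,\dots,t-1$. Its success probability is then within $\lambda^{t-s+1}$ of $\omega$.

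These deviations from $\mathsf Q$ are summable, and all success probabilities lie in $[r,p]$. Hence every feedback string for slots $s,\dots,\sigma-1$ has true probability at least $c$ times its $\mathsf Q$-probability. Such a string determines $\sigma$, so $\mathrm E[\lambda^{\sigma-s}]\ge cb$.

A fault in slot $\sigma$ gives some transmission in a slot $u\in[s,\sigma)$ a penalty of at least $c\lambda^{\sigma-u}$. For the first kind of fault, $u=\sigma-1$. For the second, $u$ is the slot of the NACK. Therefore

$$\lambda^{\sigma-s}\le C\sum_{u\ge s}\lambda^{u-s}\ell_u.$$

Take expectations, average over $s$, and apply Lemma 1. □

When applying this lemma, we call slot $s$ time 1 and designate a cell whose active group in that slot has size $n$. We use the following observation.

(∗) If the direction is constant through time $T_n+1$, then $\sigma-s\le T_n$.

Indeed, unless a fault has already occurred, the first $n$ NACKs come from $n$ distinct users. The next transmission is then a fault.

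**Proposition 5.** *Every policy with a predetermined sequence of directions has $\Delta\ge c\phi^n$. Every patient policy has $\Delta\le C\phi^n$. In particular, the optimal loss over predetermined patterns is $\Theta(\phi^n)$.*

*Proof.* Suppose the direction of slot $s$ is kept for exactly $d\le\infty$ slots. If $T_n<d$, then (∗) applies.

For finite $d$, the event $\{T_n\ge d\}$ is determined by the first $d-1$ slots. On this event, with conditional $\mathsf Q$-probability at least $\omega$, the designated cell has an ACK at time $d$. The change of direction is then a fault, so $\sigma-s\le d\le T_n$.

Together, the two cases give $\mathrm E_{\mathsf Q}[\lambda^{\sigma-s}]\ge\omega\,\mathrm E_{\mathsf Q}[\lambda^{T_n}]=\omega\phi^n$. Lemma 4 gives the lower bound.

Under a patient policy, a user who sends a NACK is not served again until its cell has received at least $n-1$ further NACKs. By Lemma 3(a), the expected penalty is at most $C\phi^n$. The last assertion follows because round robin in a constant direction is patient. □

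**Corollary 6.** *The optimal throughput of an isolated cell with $n$ users is $\nu-\Theta(\phi^n)$.*

*Proof.* Apply both bounds of Proposition 5 with $N=F=n$ and a constant direction. □

Without cell breathing, each cell chooses among $N+F$ users. This gives the first row of the table in Section 1.

# 5 Optimal Loss under Symmetric Cooperation

## 5.1 A Bound for All Policies

**Proposition 7.** *Every policy has $\Delta\ge c\psi^n$.*

*Proof.* On $\{T_n<\tau\}$, each of the first $T_n$ slots contains an ACK. A change of direction by time $T_n+1$ is therefore a fault. If there is no change, (∗) applies. In both cases $\sigma-s\le T_n$. By Lemma 2,

$$\mathrm E_{\mathsf Q}[\lambda^{\sigma-s}]\ge\mathrm E_{\mathsf Q}[\lambda^{T_n};T_n<\tau]\ge c\psi^n,$$

and Lemma 4 completes the proof. □

## 5.2 A Policy of Optimal Order

Fix $\zeta\in(1,z]$. Give each group a *score* $R$, initially zero, and update it after every slot:

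$$R\leftarrow\begin{cases}\lambda\zeta(R+1),&\text{if the group sent a NACK in this slot},\\ \lambda R,&\text{otherwise}.\end{cases}$$

Equivalently,

$$R=\sum_{k\ge1}\zeta^k\lambda^{a_k},$$

where the group's $k$th most recent NACK occurred $a_k$ slots ago, and $a_k=\infty$ if there is no such NACK. The score of a direction is the sum of the scores of its two groups.

Consider an epoch of a patient policy. Suppose it starts with score $R=R_1+R_2$ in the chosen direction and score $S$ in the other. Let $K_i$ be the number of NACKs of cell $i$ in the epoch, and let $K_i[u,\tau]$ count those at times $u,\dots,\tau$. The scores at the end of the epoch are

$$R'=\lambda^\tau(\zeta^{K_1}R_1+\zeta^{K_2}R_2)+Z,\qquad S'=\lambda^\tau S,\tag{6}$$

where the new NACKs contribute

$$0\le Z\le\sum_{i=1}^2\sum_{u=1}^{\tau}\lambda^{\tau-u+1}\zeta^{K_i[u,\tau]}.\tag{7}$$

We now collect the penalty of each NACK at the time its user is next served. This does not change the long-run average.

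**Lemma 8.** *Under a patient policy, the conditional expected penalty collected during an epoch is at most $C\zeta^{-n}(R+1)$.*

*Proof.* Consider cell $i$. It begins serving a new head at time $T_j+1$ for each $j\ge0$ with $T_j<\tau$. This head was last served no later than the group's $n$th most recent NACK, if at all.

For $j<n$, its age is thus at least $a_{n-j}+T_j$, where the $a_k$ are measured at the start of the epoch. By Lemma 3(a), these heads contribute at most

$$C\sum_{j<n}\lambda^{a_{n-j}}\psi^j\le C\zeta^{-n}R_i.$$

For $j\ge n$, the age is at least $T_j-T_{j-n+1}$. Applying Lemma 3(a) at time $T_{j-n+1}$ bounds the contribution by $C\psi^{n-1}\Pr(T_{j-n+1}<\tau)$. By (3), the sum over $j\ge n$ is at most $C\psi^n$. □

The *score policy* is the patient policy that takes $\zeta=z$ and starts each epoch in a direction of smaller score.

**Proposition 9.** *The score policy has $\Delta\le C\psi^n$. Hence the optimal loss under cell breathing is $\Theta(\psi^n)$.*

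*Proof.* Condition on the history at the start of an epoch, so that $R\le S$. Take square roots term by term in (7), and apply Lemma 3(b) to the history before each time $u$. This gives $\mathrm E\sqrt Z\le C\,\mathrm E\tau\le C$.

Since $\lambda<\mu$, Lemma 3(c) gives $\mathrm E[\lambda^{2\tau}z^{K_i}]\le\theta$. From (6), Jensen's inequality and Lemma 3(b), there is a constant $C_1$ such that

$$\mathrm E\sqrt{R'S'}\le\sqrt\theta\sqrt{RS}+C_1\sqrt S,\qquad \mathrm E\sqrt{R'}\le C_1(\sqrt R+1),\qquad \mathrm E\sqrt{S'}\le\sqrt{\lambda}\sqrt S.$$

Choose $D$ with $C_1+D\sqrt\lambda<D$, and define the symmetric function

$$\Phi=\sqrt{RS}+D(\sqrt R+\sqrt S).$$

Its value $\Phi'$ at the end of the epoch satisfies

$$\mathrm E\,\Phi'\le\sqrt\theta\sqrt{RS}+(C_1+D\sqrt\lambda)\sqrt S+DC_1(\sqrt R+1).$$

Because $R\le S$, for every $\epsilon>0$ we have

$$\sqrt R\le(RS)^{1/4}\le\epsilon\sqrt{RS}+\frac1{4\epsilon}.$$

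Taking $\epsilon$ small gives $\mathrm E\,\Phi'\le\theta'\Phi+C$, with $\theta'<1$ independent of $n$. Initially $\Phi=0$. Therefore the unconditional expectations satisfy $\mathrm E R\le\mathrm E\,\Phi\le C$ at the start of every epoch.

By Lemma 8, each epoch collects expected penalty at most $C\psi^n$. The first $t$ slots lie within the first $t$ epochs, so Lemma 1 gives $\Delta\le C\psi^n$. Proposition 7 is the matching lower bound. □

## 5.3 When the Channel Statistics Are Unknown

Round robin in a single cell does not require knowledge of $p$ or $r$. The optimal two-cell exponent can also be attained without this knowledge.

Let $h=\lceil\sqrt n\,\rceil$. The *counter policy* is patient and keeps an integer $W$, initially zero. It starts an epoch in direction A if $W\le0$, and in direction B otherwise. After an epoch of length $\tau$, it adds $\min(\tau,h)$ to $W$ if the direction was A, and subtracts this amount if the direction was B. Thus $|W|\le h$ at all times.

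**Proposition 10.** *For every $0<r<p<1$, the counter policy has $\Delta=\psi^{n+o(n)}$.*

*Proof.* Fix $\zeta\in(1,z)$, and allow constants to depend on $\zeta$. We use the scores only in the analysis.

By continuity there is $y\in(\lambda,1)$ with $\zeta\Psi(y)<1$. Lemma 2 gives

$$\mathrm E_{\mathsf Q}[y^\tau\zeta^K]\le\sum_{j\ge0}\zeta^{j+1}\mathrm E_{\mathsf Q}[y^{T_j};T_j<\tau]\le C.$$

For large $n$ we have $\gamma\lambda\le\sqrt{\lambda y}$. By (5), given any history,

$$\mathrm E[\lambda^\tau\zeta^K]\le C,\qquad \mathrm E[\lambda^\tau\zeta^K;\tau>h]\le C(\lambda/y)^{h/2}.$$

The first bound and (7) give $\mathrm EZ\le C$. The second bound and Lemma 3(c) give, at the start of an epoch and for large $n$,

$$\mathrm E[\lambda^\tau\mu^{\min(\tau,h)}\zeta^K]\le\frac{1+\theta}{2}.$$

Let $U=\mu^WR_A$, where $R_A$ is the score of direction A. By (6), an A-epoch gives

$$\mathrm E\,U'\le\tfrac{1+\theta}{2}\,U+C\mu^{-h},$$

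and a B-epoch gives $U'\le(\lambda/\mu)U$. Hence $\mathrm E\,U\le C\mu^{-h}$ and $\mathrm ER_A\le C\mu^{-2h}$ at the start of every epoch. The same argument with $-W$ bounds the score of direction B.

Lemmas 8 and 1 now give $\Delta\le C\mu^{-2h}\zeta^{-n}$ for large $n$. Since $h=o(n)$ and $\zeta<z$ is arbitrary, Proposition 7 completes the proof. □

# 6 Loss of the Greedy and Index Policies

In this section $N=F=n$. A *regular pair index* is a function $I:[r,p]^2\to\mathbb R$, independent of $n$, whose difference quotients in each coordinate lie between two positive constants $c_I$ and $C_I$. Its policy serves an admissible pair whose beliefs maximize $I$, with arbitrary tie breaking. The greedy policy is the case $I(x,y)=x+y$. Constants may now depend on $I$.

**Lemma 11.** *The policy of a regular pair index is patient. There is a constant integer $H$ with the following property. Suppose that, at the start of an epoch, the younger head of one direction is more than $H$ slots older than the younger head of the other. Then the former direction is chosen.*

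*Proof.* Suppose the policy has been patient so far. Every user has belief at most $\omega$, except those who sent an ACK in the last slot. Each head has the largest belief in its group, and this belief is at least $\omega(1-\lambda^n)$. Ties occur only among users never served, and we take the head to be the one the policy picks. Thus the best pair in each direction is its pair of heads.

After a slot containing an ACK, the current direction has index at least

$$I(\omega,\omega)+c_I\kappa-C_I\lambda^n>I(\omega,\omega),$$

so it is kept. By induction, the policy is patient.

At the start of an epoch, consider a direction whose younger head has age $a$. Its index falls short of $I(\omega,\omega)$ by an amount between $c_I\omega\lambda^a$ and $2C_I\omega\lambda^a$. It suffices to choose $H$ with $2C_I\lambda^H<c_I$. □

Fix a history ending in a double NACK. The directions are symmetric, so we may call the one chosen next A. Under $\mathsf Q$, the future feedback can be generated from two independent *tapes*, one for each direction. Each tape is a sequence of i.i.d. epochs, and a direction reads its next epoch whenever it is chosen.

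Let $\Gamma$ be the monotone lattice path of pairs $(i,j)$ that count the completed A-epochs and B-epochs. It begins with $(0,0)$ and $(1,0)$. Let $J_A(i)$ be the least $i'$ such that some cell has at least $n$ NACKs in A-epochs $i+1,\dots,i'$. Define $J_A^+(i)$ in the same way with $n+H$ in place of $n$. Define $J_B$ and $J_B^+$ likewise.

The next lemma says that the policy nearly repeats its previous interleaving of the two directions.

**Lemma 12.** *Let $(i,j)\in\Gamma$.*

(a) *Every $(i',j')\in\Gamma$ with $i'<J_A(i)$ has $j'\le J_B^+(j)$. The same holds with the directions exchanged.*

(b) *The path $\Gamma$ meets the rectangle $[J_A(i),J_A^+(i)]\times[J_B(j),J_B^+(j)]$.*

*Proof.* Let $t$ be the slot at whose end $(i,j)$ is reached. Consider a later point $(i',j')$ with $i'<J_A(i)$ and $j'\ge J_B^+(j)$. At the start of an epoch, the head of a group is the user who sent its $n$th most recent NACK, or a user never served. So neither A-head has been served after slot $t$, whereas some B-head has been served after slot $t+H$. By Lemma 11, direction A is chosen. This proves (a).

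By (a), the path eventually has both $i'\ge J_A(i)$ and $j'\ge J_B(j)$. Applying (a) to the point just before this first happens shows that the first such point lies in the rectangle. □

**Proposition 13.** *If $N=F=n$, the policy of any regular pair index, and in particular the greedy policy, has $\Delta=\phi^{n+o(n)}$. Its loss therefore exceeds the optimal loss by a factor $(\phi/\psi)^{n+o(n)}$.*

*Proof.* The upper bound follows from Lemma 11 and Proposition 5. For the lower bound, we construct an event of subexponential cost, up to an arbitrarily small rate, on which direction A is served almost alone for nearly a full round.

Fix a small $\epsilon>0$ and then a large integer $m$. Put $\delta=(1-2\epsilon)/m$. Below, $o(\cdot)$ refers to $n\to\infty$ with $\epsilon,m$ fixed. The constants $C$ do not depend on $\epsilon$ or $m$.

*Step 1: A small imbalance between the cells.* Define

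$$x_l=l-\epsilon-l\delta,\qquad 0\le l\le m.$$

Then $x_0=-\epsilon$ and $x_m=m-1+\epsilon$. For $l\ge1$ we have $x_l\in[l-1+\epsilon,\ l-\epsilon]$.

Let $w$ be the piecewise linear function that vanishes at all integers and at $x_l$ for even $l$, and equals $\delta$ at $x_l$ for odd $l$. Its slopes have magnitude at most $\delta/\epsilon$, which is at most $1/2$ for large $m$.

Let $\bar K$ and $\bar\tau$ be the $\mathsf Q$-means of $K$ and $\tau$ for an epoch. Assign the *position* $j\bar K/n$ to B-index $j$, and the position $(i-1)\bar K/n$ to A-index $i\ge1$. Assign the position $-\epsilon$ to A-index 0. Let $i^*$ be the last A-index with position at most $m-1+2\epsilon$.

Call a sequence of slots *alternating* if its feedback alternates between (NACK, ACK) and (ACK, NACK). Let $\mathcal E$ be the event that all of the following hold.

1. The first A-epoch consists of $2\lceil\epsilon n\rceil$ alternating slots and a double NACK.
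2. For $1\le i\le i^*$, with position $x$, A-epochs $2,\dots,i$ contain $n(x+w(x))$ NACKs in cell 1, $n(x-w(x))$ NACKs in cell 2, and $nx\bar\tau/\bar K$ slots, each to within $n^{2/3}$.
3. Up to each position $y\le m+1$, the B-tape contains $ny$ NACKs in each cell and $ny\bar\tau/\bar K$ slots, each to within $n^{2/3}$.

We claim that, for sufficiently large $m$ and then large $n$,

$$\mathsf Q(\mathcal E)\ge e^{-C\epsilon n}.\tag{8}$$

Condition 1 has probability at least $e^{-C\epsilon n}$ and is independent of the others. For the others, we change measure.

Under $\mathsf Q$, the sign of $K_1-K_2$ in an epoch is fair whenever it is nonzero, by symmetry between the cells. Define $\mathsf Q'$ by exchanging the cells' roles in A-epochs $2,\dots,i^*$ so that, at position $x$, this sign is positive with probability $(1+b(x))/2$, where

$$b(x)=\frac{2\bar K\,w'(x)}{\mathrm E_{\mathsf Q}|K_1-K_2|}.$$

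At corners of $w$, use the right derivative. We have $|b|\le C\delta/\epsilon\le1$ for large $m$.

Under $\mathsf Q'$, the mean NACK counts are $\bar K(1\pm w'(x))$, and the law of the epoch length is unchanged. The epochs remain independent with bounded variances. By Kolmogorov's maximal inequality, the intersection $\mathcal E'$ of conditions 2 and 3 has $\mathsf Q'(\mathcal E')\to1$.

Each modified epoch contributes at most $b(x)^2$ to the relative entropy. Hence, for large $m$,

$$D(\mathsf Q'\Vert\mathsf Q)\le Cmn\,\delta^2/\epsilon^2\le\epsilon n.$$

The standard inequality $\mathsf Q'(\mathcal E')\log(1/\mathsf Q(\mathcal E'))\le D(\mathsf Q'\Vert\mathsf Q)+\log2$ now proves (8).

*Step 2: The imbalance creates a block.* Work on $\mathcal E$, within the parts of the tapes that it controls. Both $J_B$ and $J_B^+$ act on positions as $y\mapsto y+1+o(1)$. Both $J_A$ and $J_A^+$ act as $x\mapsto f(x)+o(1)$, where $f(x)$ solves

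$$f(x)-x+|w(f(x))-w(x)|=1.$$

This includes $x=-\epsilon$, by condition 1. Since the slopes of $w$ are at most $1/2$ in magnitude, the solution is unique and depends continuously on $x$. By construction,

$$f(x_l)=x_{l+1},\qquad f(l)=l+1.$$

Apply Lemma 12(b) $m$ times starting from $(0,0)$, and $m-1$ times starting from $(1,0)$. All indices involved lie in the controlled parts of the tapes. We obtain points $g,g'\in\Gamma$ with positions

$$g:\ (m-1+\epsilon,\ m)+o(1),\qquad g':\ (m-1,\ m-1)+o(1).$$

Between the A-index of $g'$ and $i^*$, each cell has at most $3\epsilon n+o(n)<4\epsilon n$ NACKs on the A-tape.

Put $k=\lfloor(1-4\epsilon)n\rfloor$. Let $T^*$ be the number of A-slots after epoch $i^*$ until one of the cells has $k$ further NACKs. Until these slots are completed, and immediately afterwards, each A-group has had fewer than $n$ NACKs since $g'$. Lemma 12(a), applied at $g'$, therefore keeps the B-position at most $m+o(1)$.

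On the other hand, $\Gamma$ passes through $g$ before it reaches A-index $i^*$. From then on, the B-position is at least $m-o(1)$. By condition 3, only $o(n)$ B-slots occur among these $T^*$ A-slots or immediately after them.

*Step 3: The block causes a penalty.* The A-tape after $i^*$ is independent of $\mathcal E$. Choose $M$ with $\lambda^M\le\phi/2$. The time $T^*$ is at most the time needed for cell 1 to have $k$ NACKs on this tape. Lemma 2 therefore gives

$$\mathrm E_{\mathsf Q}[\lambda^{T^*};T^*\le Mn\mid\mathcal E]\ge\phi^k-\lambda^{Mn}\ge\phi^n/2.\tag{9}$$

With conditional probability at least $e^{-C\epsilon n}$, the next $2(n-k)$ A-slots are alternating. They contain no double NACK, so they are consecutive and are followed by another A-slot.

By then, some A-group has sent at least $n$ NACKs since epoch $i^*$. The user who sent the first of them has therefore been served again, at age at most $T^*+2(n-k)+o(n)$. When $T^*\le Mn$, all of this happens within $M'n$ slots of the initial history, where $M'$ depends on $\epsilon$ and $m$ but not on $n$.

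By (8) and (9), the $\mathsf Q$-expected penalty collected in these $M'n$ slots is at least $e^{-C\epsilon n}\phi^n$. By (5), the true expectation is at least half as large.

Every slot is a double NACK with probability at least $(1-p)^2$. So every block of $M'n+1$ slots collects expected penalty at least $c\,e^{-C\epsilon n}\phi^n$. Lemma 1 gives

$$\liminf_{n\to\infty}\frac1n\log\Delta\ge\log\phi-C\epsilon.$$

Letting $\epsilon\to0$ completes the proof. □

# 7 Conclusion

For identical channels with fixed $0<r<p<1$, we have found the optimal many-user throughput loss under cell breathing, up to a constant factor. It is $\Theta(\psi^n)$, which lies strictly between the loss of isolated cells and that of the best predetermined pattern. Round robin within each group suffices, provided the direction changes only after a double NACK and is chosen with some memory of past service. For equal group sizes, the greedy policy and all regular pair indices attain only the exponent of a predetermined pattern.

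Proposition 13 applies to the Whittle-type index of [1] only where that index exists and is regular, which we have not examined. We have also not determined the greedy exponent for unequal groups, or the constant in front of $\psi^n$.
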